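# Five Prototypes Suffice: Drawing Every Planar Map With Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft labels allow a nearest-neighbor classifier to recognize more classes than it has training points. Known constructions arrange these classes in special patterns, such as chains, rings and wheels. We ask how many prototypes are needed when the pattern is prescribed, and we find that the answer is five. Fix prototypes at the four corners and the center of a 60° rhombus. For every planar map whose countries are connected and do not touch themselves, there are probabilistic labels for which distance-weighted voting produces that map, up to homeomorphism. The number of countries is unlimited, and they may be nested, share several borders, or meet in any number at a point. Four voting prototypes cannot draw a sea with five islands, wherever they are placed. If only a bounded window is observed, the exact number drops to four. In three or more dimensions no fixed number is enough.

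## Introduction

A classifier that stores hard-label examples needs at least one example per class. Sucholutsky and Schonlau (2020a) showed that soft labels remove this barrier, and called the resulting setting 'less than one'-shot (LO-shot) learning. Their soft-label prototype k-Nearest Neighbors classifier (SLaPkNN) adds up label vectors with inverse-distance weights. Their main theorem says that two prototypes can produce any finite number of classes. Those classes, however, always form a chain in which each has at most two neighbors. The number of classes tells us little about which decision landscapes are available.

In this paper we treat a decision landscape as a political map and ask: **can a fixed number of soft-label prototypes draw every map?** For intuition, picture a few radio masts, each of which carries all $N$ stations at its own mix of strengths. A listener tunes to the station with the strongest combined signal. We are handed an atlas and asked to adjust the mixes so that the listening areas reproduce it, including every border, enclave and junction. Shapes may be distorted, but no masts may be added.

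We show that five prototypes in fixed positions are enough, and that five are necessary when all prototypes vote. The construction uses convex polytopes to open an existing border into a thin strip of new countries. The lower bound comes from electrostatics: the weight $1/|x-X|$ is harmonic in three dimensions, and this forces islands to contain prototypes when there are at most four of them. We also find the exact number of prototypes for bounded windows, and for each individual map whose borders are disjoint closed curves.

Three sections follow. The first reviews related work. The second states our results, examines their robustness, and works through a case study. The third discusses what remains open.

## Related Work

Besides the two-prototype chain, Sucholutsky and Schonlau (2020a) gave polygonal arrangements with up to $3M-2$ classes on $M$ prototypes, as well as nested ellipses on a constant number of prototypes. They later refined the hard-label bounds for concentric circles (Sucholutsky and Schonlau 2020b). Sucholutsky et al. (2021) turned the chain construction into an algorithm, which Singh, Shutova, and Yannakoudakis (2022) applied to language tasks. Sucholutsky et al. also conjectured that, under unspecified distributional assumptions, $m+1$ prototypes separate classes on an $m$-dimensional manifold. Our lower bounds show that connectedness of the classes cannot be the only assumption. The topology of decision regions has been studied for neural networks (Nguyen, Mukkamala, and Hein 2018), but we know of no earlier universality theorem for a bounded number of prototypes.

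The closest geometric results concern polytopes and weighted Voronoi diagrams. Steinitz (1922) proved that every simple 3-connected plane graph, together with its faces, is the boundary complex of a convex 3-polytope. We use this theorem directly. Eppstein (2012a,b) realized every 3-connected cubic planar graph by a Möbius-invariant power diagram. By gluing 3-connected pieces, he then realized every bridgeless cubic planar graph as a soap bubble cluster. We also decompose into 3-connected pieces. His gluing moves each piece by its own Möbius transformation, which in our setting would move the prototypes. We therefore need a different gluing, and ours also handles junctions of any degree.

Inverse-distance weighting is due to Shepard (1968), and its values always lie between the extreme data values (Gordon and Wixom 1978). Our lower bound needs the local maximum principle for Coulomb potentials, the fact behind the theorem of Earnshaw (1842).

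## Drawing Maps With Soft Labels

All proofs are given in the appendix.

### Definitions

We write $\mathbb S^2=\mathbb R^2\cup\{\infty\}$.

**Definition 1** A **soft-label prototype** is a pair $(X_i,Y_i)$ of a position $X_i\in\mathbb R^2$ and a label $Y_i\in\mathbb R^N$. The label is **probabilistic** if it is a probability vector. Given $M$ prototypes at distinct positions, SLaPkNN with $k=M$ gives class $F$ the **score**
$$f_F(x)=\sum_{i=1}^M\frac{Y_{i,F}}{|x-X_i|}.$$
A class **wins** at $x$ if no class has a higher score there.

For $k<M$ the sum runs over the $k$ nearest prototypes only. We take $k=M$ unless we say otherwise. The normalized weights
$$w_i(x)=\frac{|x-X_i|^{-1}}{\sum_j|x-X_j|^{-1}}$$
extend continuously to $\mathbb S^2$. The normalized scores $\sum_iY_{i,F}w_i$ therefore define winners at the prototypes and at $\infty$ as well.

**Definition 2** A **map** is given by a finite **border graph** embedded in $\mathbb S^2$, each of whose components is a cycle or is 2-connected with at least two edges. Parallel edges are allowed. The **countries** are the closures of the faces. A **junction** is a point lying in three or more countries. An **island** is a country whose boundary is one closed curve with no junction on it.

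The condition on the graph says that each country is bounded by disjoint simple closed curves, so that it does not touch itself.

**Definition 3** A classifier with one class per country **draws** a map if there is a homeomorphism $h$ of $\mathbb S^2$ such that each class $F$ is the only winner throughout the interior of $h(F)$, except possibly at prototypes. It draws the map **in a window** $\Omega$, a closed disk, with **outer country** $Z$ if $h$ puts all other countries in the interior of $\Omega$ and the same condition holds on $\Omega$.

### Probabilistic Prototypes and SLaPkNN With $k=M$

Two symmetries let us work with unrestricted labels and move the point at infinity.

**Lemma 1** *(a) Any labels can be replaced by probabilistic labels without changing the winners. (b) The image of a decision landscape under an inversion whose center is not a prototype is a decision landscape with the same number of prototypes.*

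#### Island Counting Methods

We begin with what few prototypes cannot do.

**Theorem 2 (Every Island Contains a Prototype)** *Suppose SLaPkNN draws a map, and one of the following holds.*

*(a) The prototypes lie on a circle or a line, as they always do when $M\le3$.*

*(b) $M=4$ and the map has no junctions.*

*Then every island of the drawing has a prototype in its interior. Part (a) also holds in a window, for islands other than the outer country.*

One might expect each further island to cost one further prototype. The next construction shows that the cost stops growing at five.

#### Border Opening Methods

Suppose that classes $A$ and $B$ share a border. A new class with score $\lambda f_A+(1-\lambda)f_B$, where $0<\lambda<1$, can win only where $A$ and $B$ tie. A small perturbation gives it a thin strip along their border. Many classes can be inserted at once in this way, and the pattern they form is the normal fan of a polytope.

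**Definition 4** In a map with connected border graph, a **lens** is a closed disk $T$ that is a union of countries and is bounded by two arcs with common endpoints $a\ne b$. One arc must lie on the boundary of a country $A$ and the other on the boundary of a different country $B$, both outside $T$. The **completion** $T^+$ is the map that keeps the countries of $T$ and cuts the rest of the sphere into two countries, again called $A$ and $B$, by one new edge from $a$ to $b$.

**Lemma 3** *Let $Z$ be a country of a map that has a connected border graph and at least three countries. There is a lens $T$ not containing $Z$ such that either $T$ is a single country, or the graph of $T^+$ is simple and 3-connected once vertices of degree two are suppressed.*

We can thus build a connected border graph by opening one lens at a time. Further components can be planted inside existing countries, provided that some combination of the weights is strictly convex in suitable coordinates. Four prototypes provide this locally.

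**Theorem 4 (Four Prototypes in a Window)** *Place prototypes at $(-1,0)$, $(0,0)$ and $(0,\pm\sqrt3)$. There is a window $\Omega$ around $(1,0)$ in which every map, with any chosen outer country, is drawn by suitable probabilistic labels. No three prototypes draw a sea with four islands in any window, with the sea as outer country.*

By Theorem 2, these four prototypes cannot always control what happens outside the window. One more is enough.

**Theorem 5 (Main Theorem)** *Place five prototypes at $(0,0)$, $(\pm1,0)$ and $(0,\pm\sqrt3)$. For every map there are probabilistic labels with which SLaPkNN with $k=5$ draws that map. With $k=M\le4$, no choice of positions and labels draws a sea with five islands.*

In our drawings no prototype lies on a border. By Lemma 1(b), we can therefore arrange that $h(\infty)=\infty$, at the price of moving the prototypes. So five prototypes also draw every map up to a homeomorphism of the plane itself, including maps with several unbounded countries.

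### Other Results

The same construction applies to scores of the form $-\kappa_F|x-m_F|^2+c_F$, whose landscapes are the Möbius diagrams of Boissonnat and Karavelas (2003). It gives an analogue of Steinitz's theorem that needs neither 3-connectivity nor a connected border graph.

**Theorem 6** *Every map is homeomorphic to a Möbius diagram. Equivalently, every map is drawn by the Bayes classifier of a model with one isotropic planar Gaussian per class, for suitable means, variances and priors.*

Planarity, connected classes and a sufficiently large $k$ are all needed.

**Proposition 7** *Fix $M$.*

*(a) With $k=M$, SLaPkNN cannot produce, up to homeomorphism, all partitions of $\mathbb R^d$ into two connected smoothly bounded classes when $d\ge3$. The same is true for $d=2$ if classes may be disconnected.*

*(b) With $k\le2$, the number of islands bordering any one country is bounded in terms of $M$, even in a window.*

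By part (b), the number four in Theorem 4 is optimal over all values of $k$. On the whole plane, the only pair with $M<5$ that our lower bounds do not cover is $M=4$, $k=3$.

### Robustness

A junction of four or more countries generally splits under perturbation. In our drawings this is the only source of instability.

**Proposition 8** *If every junction lies in exactly three countries, the classifier constructed for Theorem 5 still draws the map after any sufficiently small change of positions and labels.*

For such maps the labels can be taken to be rational. The tolerance depends on the map, and the countries we construct can be extremely thin.

### Case Study: Nested Circles

Consider maps without junctions, whose borders are disjoint closed curves nested in any pattern. Concentric circles are the simplest example. They have two islands on the sphere, namely the innermost and outermost countries. For this family we can find the cost of every individual map.

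**Theorem 9** *The least number of prototypes that draw a junction-free map with $n$ islands is exactly $\min(n,5)$.*

The case $n=2$ is the two-prototype chain of Sucholutsky and Schonlau (2020a). The number of classes plays no role, and the number of islands matters only up to five.

## Conclusion

Soft labels can encode the entire topology of a planar decision landscape on five fixed points, and five is the exact number when all prototypes vote. Our results concern the arrangement of the classes and do not prescribe their shapes or sizes. A natural next step is to find how many prototypes are needed when the area of each country is also given. We also leave open whether the truncated rule with $M=4$ and $k=3$, whose scores are discontinuous, can draw every map.

## Appendix

We use the Schoenflies theorem freely, along with the **disk theorem**: two orientation-preserving embeddings of a closed disk in the interior of a connected oriented surface differ by a homeomorphism of the surface that fixes its boundary.

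### Proof of Lemma 1

(a) Replace $Y_{i,F}$ by $\frac1N+\kappa\big(Y_{i,F}-\frac1N\sum_{F'}Y_{i,F'}\big)$. This multiplies all score differences by $\kappa$, and the new labels are probabilistic for small $\kappa>0$.

(b) The inversion $\iota$ with center $c$ and radius $\rho$ satisfies
$$|\iota x-\iota X_i|=\frac{\rho^2|x-X_i|}{|x-c|\,|X_i-c|}.$$
Put the label $Y_i/|X_i-c|$ at $\iota X_i$. The new scores at $\iota x$ are the old scores at $x$ times the common factor $|x-c|/\rho^2$. ∎

### Proof of Theorem 2

Identify each country with its image under $h$. By continuity, each class wins on the whole of its closed country. Let $C$ be an island and $A$ its neighbor. In case (b) we may assume, by (a) and Lemma 1(b), that the prototypes are not on a circle or line and that $\infty\notin C$.

Put $c_i=Y_{i,C}-Y_{i,A}$. The function $\langle c,w(x)\rangle$ vanishes on $\partial C$ and attains a positive maximum $\mu$ over $C$ at an interior point $x^*$. Suppose that $x^*$ is not a prototype. Define
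$$u(x)=\sum_i\frac{c_i-\mu}{|x-X_i|},$$
which has the sign of $\langle c,w\rangle-\mu$. Its coefficients are not all zero, since $\langle c,w\rangle$ is not constant.

Regard the plane as $\{x_3=0\}\subset\mathbb R^3$, and extend $u$ and $w$ by the same formulas. Then $u$ is harmonic and nonconstant on the connected set $\mathbb R^3\setminus\{X_1,\dots,X_M\}$, so it has no local maximum there. We will show that it has one at $x^*$.

*Case (a).* Invert about a point of the circle or line that is neither a prototype nor $x^*$, and rescale the coefficients of $u$ as in Lemma 1(b). Now the prototypes lie on a line, $x^*$ is finite, $u(x^*)=0$, and $u\le0$ near $x^*$ in the plane. The function $u$ is invariant under rotations about that line. Every point of $\mathbb R^3$ near $x^*$ can be rotated to a point of the plane near $x^*$. Hence $x^*$ is a local maximum in $\mathbb R^3$.

*Case (b).* Let $\mathbb B=\{x_3\ge0\}\cup\{\infty\}$, a closed ball with boundary $\mathbb S^2$. We first check that $w$ maps $\mathbb B$ injectively into the affine 3-space $\Pi=\{\sum_i w_i=1\}$. The prototypes go to the four unit vectors, and no other point does. For any other finite $x$, the vector $w(x)$ determines the four numbers
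$$|x-X_i|^2=\big\langle(1,-2X_i,|X_i|^2),\ (|x|^2,x_1,x_2,1)\big\rangle$$
up to a common factor. The vectors $(1,-2X_i,|X_i|^2)$ are independent because the prototypes are not on a circle or line. So $w(x)$ determines $x_1$, $x_2$ and $x_3^2$. The point $\infty$ corresponds in the same way to $(1,0,0,0)$, which arises from no finite point.

Let $Q_F$ be the convex hull of $w(F)$, and let $Q=\bigcup_FQ_F$. We claim that $w(\mathbb B)\subset Q$. Work with singular chains mod 2. Every border is a closed curve $\gamma$ between two countries $F$ and $F'$. The cycle $w(\gamma)$ bounds a chain $D_\gamma$ in the convex set $Q_F\cap Q_{F'}$. For each country $F$, the chain
$$w(F)+\sum_{\gamma\subset\partial F}D_\gamma$$
is a 2-cycle in the convex set $Q_F$, so it bounds there. In the sum over all $F$, each $D_\gamma$ appears twice. Thus $w(\mathbb S^2)$ bounds in $Q$. If $y$ is an interior point of $\mathbb B$, then $w(\mathbb S^2)$ does not bound in $\Pi\setminus\{w(y)\}$, because a continuous injection has local degree $\pm1$. Hence $w(y)\in Q$, which proves the claim.

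Normalized scores are linear in $w$, so class $F$ wins at every weight vector in $Q_F$. Since $C$ is the only winner at $x^*$, the point $w(x^*)$ lies in none of the compact sets $Q_F$ with $F\ne C$. By the claim, $w(x)\in Q_C$ for all $x\in\mathbb B$ near $x^*$. On $Q_C$ we have $\langle c,\cdot\rangle\le\mu$, so $u(x)\le0$ at these points. Finally, $u$ is even in $x_3$ and $u(x^*)=0$, so $x^*$ is a local maximum in $\mathbb R^3$. ∎

### Proof of Lemma 3

All countries are closed disks. Suppose that two of them, $F$ and $F'$, share more than one point. Each component of $\partial F'\setminus F$ is an arc with distinct endpoints on $\partial F$. It cuts the disk complementary to $F$ in two, and the part not containing $F'$ is a lens. The interiors of these lenses are distinct components of $\mathbb S^2\setminus(F\cup F')$. If $F\cap F'$ is disconnected, there are at least two of them.

Applying this to $Z$ and a country sharing an edge with it gives a lens not containing $Z$. Choose such a lens $T$ with the fewest countries.

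We claim that any two countries of $T^+$ have connected or empty intersection. The countries $A$ and $B$ meet only in the new edge. If another pair $F,F'$ had disconnected intersection, with $F\subset T$, it would determine two lenses of $T^+$. At most one of these contains $A$ or $B$. Indeed, either $F'$ is itself one of $A,B$, or the connected set $\mathbb S^2\setminus T$ avoids $F\cup F'$. The other lens lies in $T$ and omits $F$. It is a lens of the original map, contrary to the choice of $T$.

Suppress the vertices of degree two in the graph of $T^+$. Suppose that vertices $x,y$ separate this graph or are joined by parallel edges. The edges $xy$ and the components of the graph minus $\{x,y\}$ form $r\ge2$ pieces, each joining $x$ to $y$. They are arranged cyclically, and the $r$ countries between consecutive pieces all contain $x$ and $y$. By the claim, any two of these countries share a path from $x$ to $y$. Since no vertex has degree two, this path is an edge.

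For $r\ge4$ this is impossible for two nonconsecutive countries. For $r=2$ one piece is an edge, so $x,y$ do not separate the graph. Then both pieces are edges and $x$ has degree two, which is also impossible. For $r=3$ all pieces are edges, and $T$ is a single country. ∎

### Drawing a Connected Border Graph

We prove Theorems 4, 5 and 6 in a common setting. Let $E$ be a finite-dimensional space of functions on $\mathbb S^2$ that are smooth away from finitely many **poles**. We make two assumptions.

- There is a positive $\Lambda\in E$ such that $f/\Lambda$ extends continuously to $\mathbb S^2$ for every $f\in E$. Signs and winners at poles refer to these extensions.
- $E$ contains the constant $1$ and two functions that form a smooth coordinate system $z=(z_1,z_2)$ on an open set $U$.

Let $R\subset\mathbb S^2$ be compact. Call $\psi\in E$ an **oval** on $R$ if the zero set of $\psi/\Lambda$ in $R$ is a smooth simple closed curve in $U\cap\operatorname{int}R$ that avoids the poles, along which $d\psi\neq0$, and whose curvature in the coordinate $z$ never vanishes. In that coordinate the curve bounds a strictly convex set. Nonzero multiples of ovals are ovals. The ovals form an open subset of $E$, by the implicit function theorem near the curve and compactness away from it.

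**Lemma 10** *Let $\psi_0$ be an oval on $R$ such that $R\cap\{\psi_0\ge0\}$ is a closed disk in $U\cap\operatorname{int}R$. Let $Z$ be a country of a map with connected border graph. There are scores $g_F\in E$ with $g_Z=0$, and an orientation-preserving homeomorphism $h$ of $\mathbb S^2$, with the following properties.*

*(i) The set of points of $R$ where $F$ wins is exactly $h(F)\cap R$. For $F\ne Z$ we have $h(F)\subset U\cap\operatorname{int}R$.*

*(ii) If $F$ and $F'$ share an edge, then $g_F-g_{F'}$ is an oval on $R$.*

*(iii) The borders avoid the poles. At each border point, each winner has a direction in which its score has a strictly larger derivative than the scores of all other winners.*

*Proof.* We use induction on the number of countries. For two countries take the scores $0$ and $\psi_0$.

Otherwise take $T,A,B,a,b$ from Lemma 3. Cut $T$ in two by an arc $e$ from $a$ to $b$ through its interior, and give the halves to $A$ and $B$. All countries are still disks, so induction gives scores and a homeomorphism $h$ for this reduced map. We call its classes *old*, and we identify $e,a,b$ with their images under $h$. The function $\psi=g_A-g_B$ is an oval whose curve $\Gamma$ contains $e$. At inner points of $e$, only $A$ and $B$ win. We now add a *new* class for each country $C$ in $T$.

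**Step 1: a polytope for the lens.** There is a convex polytope $P\subset\mathbb R^3$, with a vertex $p_F$ for each country $F$ of $T^+$, whose normal fan cuts the unit sphere into a copy of $T^+$. If $T$ is a single country, $P$ is a triangle. Otherwise $P$ is the polar of the polytope given by Steinitz's theorem. This property depends only on the face lattice of $P$.

Choose affine functions $\ell_A,\ell_B\ge0$ on $P$ that vanish on $P$ only at $p_A$ and only at $p_B$, respectively. With the origin in $P$, apply the projective transformation $p\mapsto p/(\ell_A+\ell_B)(p)$. It turns $\ell_B/(\ell_A+\ell_B)$ into an affine function with a unique maximum at $p_A$ and a unique minimum at $p_B$. After perturbing and rescaling this function, we obtain affine coordinates in $\mathbb R\times\mathbb R^2$ with
$$p_B=(0,0),\qquad p_A=(1,0),\qquad p_C=(\lambda_C,q_C),$$
where the $\lambda_C\in(0,1)$ are distinct and each $q_C\ne0$.

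The normal cone of the edge $p_Ap_B$ is $\{0\}\times\mathcal N$, where
$$\mathcal N=\{y:\langle q_C,y\rangle\le0\text{ for all }C\}.$$
Its boundary rays correspond to $a$ and $b$. Its angle is $\pi$ if $P$ is a triangle, and lies in $(0,\pi)$ otherwise.

Work in the coordinate $z$. In the first case let $o$ be the midpoint of $a$ and $b$. In the second let $o$ be an interior point of the convex hull of $e$. In both cases $o$ lies inside $\Gamma$. The cone from $o$ over the arc of $\Gamma$ complementary to $e$ has angle $\pi$ in the first case and less than $\pi$ in the second. By a linear change of the $q$-coordinates we make $o+\mathcal N$ equal to this cone, with the rays for $a$ and $b$ matched.

Put $\theta=(z-o)/|z-o|$ and $I=\theta(e)$. Then $\max_C\langle q_C,\theta\rangle$ is positive inside the arc $I$, zero at its ends, and negative outside it.

**Step 2: the new scores.** For small $\varepsilon>0$ define
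$$g_C=\lambda_Cg_A+(1-\lambda_C)g_B+\varepsilon\langle q_C,z-o\rangle .$$
Put $s=\psi/|z-o|$. The pair $(s,\theta)$ is a smooth coordinate system on a collar of $\Gamma$. Fix such a collar, with closure in $U\cap\operatorname{int}R$ and free of poles. On the rest of $R$, the function $|\psi|/\Lambda$ is bounded away from zero, so $g_C<\max(g_A,g_B)$ there for small $\varepsilon$.

On the collar, every country $F$ of $T^+$ satisfies
$$g_F-g_B=\varepsilon\,|z-o|\,\big\langle p_F,\ (s/\varepsilon,\theta)\big\rangle. \tag{1}$$
So these classes compare with each other exactly as in the normal fan of $P$, restricted to the cylinder $\mathbb R\times\mathbb S^1$. Radial projection identifies this cylinder with the unit sphere minus two points, which are interior to the cones of $A$ and $B$. The set where some new class ties or beats both $A$ and $B$ is
$$T_\varepsilon=\{\theta\in I,\ -\varepsilon\beta(\theta)\le s\le\varepsilon\alpha(\theta)\},$$
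where
$$\alpha(\theta)=\max_C\frac{\langle q_C,\theta\rangle}{1-\lambda_C},\qquad \beta(\theta)=\max_C\frac{\langle q_C,\theta\rangle}{\lambda_C}.$$
For small $\varepsilon$ this set fits in the collar. By (1), there is a homeomorphism $T\to T_\varepsilon$ taking each country $C$ to the set where $C$ wins among the classes of $T^+$. It matches the tips $a,b$, and takes the arcs along $A$ and $B$ to the upper and lower arcs of $T_\varepsilon$.

**Step 3: other classes do not interfere.** Let $J\ne A,B$ be an old class. Then $g_A-g_J>0$ at inner points of $e$.

Suppose that $g_A-g_J$ vanishes at an endpoint of $e$. Its derivative into $e$ is then nonnegative. If it were zero, the gradients of $g_A,g_B,g_J$ would have equal components along $e$ and would be collinear. One of them would lie on the segment between the other two, contradicting (iii). So this derivative is strictly positive.

It follows that $g_A-g_J\ge c\,d(\theta)$ on $e$ for some $c>0$, where $d(\theta)$ is the distance within $I$ to its nearer end. The functions $\alpha$ and $\beta$ are Lipschitz and vanish at the ends of $I$, so $|s|=O(\varepsilon\,d(\theta))$ on $T_\varepsilon$. Therefore $g_A>g_J$ on $T_\varepsilon\setminus\{a,b\}$ for small $\varepsilon$.

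**Step 4: property (i).** Outside $T_\varepsilon$ the winners are unchanged. On $T_\varepsilon\setminus\{a,b\}$ they are given by (1). At $a$ and $b$ the old winners remain, and are joined by the new classes whose countries contain that tip.

By Step 3, the upper and lower arcs of $T_\varepsilon$ are cross-cuts of the old disks $h(A)$ and $h(B)$, and they cut off the two halves of $T_\varepsilon$. Define the new homeomorphism by Step 2 on $T$. Keep the old $h$ on all other old countries and on all border edges outside $T$. This prescribes homeomorphisms from the boundaries of the original $A$ and $B$ to the boundaries of the two trimmed disks, and we extend them over the disks. Orientation is preserved, since each retained edge has the same countries on the same sides. This proves (i).

**Step 5: properties (ii) and (iii).** Every new edge separates two countries $F,F'$ of $T^+$. With $\lambda_A=1$ and $\lambda_B=0$, we have $g_F-g_{F'}\to(\lambda_F-\lambda_{F'})\psi$ in $E$ as $\varepsilon\to0$. The limit is an oval, so (ii) holds for small $\varepsilon$.

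At a point $y$ of the cylinder, let $F$ be a winner in the normal fan. Choose a vector $\xi$ for which $\langle\cdot,\xi\rangle$ is maximized on $P$ only at $p_F$. Subtracting a multiple of $y$ makes $\xi$ tangent to the cylinder and does not affect comparisons among the winners at $y$. By (1), this proves (iii) on $T_\varepsilon\setminus\{a,b\}$. Outside $T_\varepsilon$ nothing has changed, so by symmetry it remains to treat $a$.

An old winner at $a$ keeps its old direction. Indeed, the derivative of $g_C$ in that direction is within $O(\varepsilon)$ of a strict convex combination of the derivatives of $g_A$ and $g_B$. The old winner's derivative is at least as large as both of these, and strictly larger than one.

For a new winner $C$ at $a$, take the tangent vector $\xi=(\sigma',\theta')$ found above, which does not depend on $\varepsilon$. It satisfies
$$\lambda_C\sigma'+\langle q_C,\theta'\rangle>\max(\sigma',0).$$
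Hence $\langle q_C,\theta'\rangle>0$. Since $\langle q_C,\theta(a)\rangle=0$, the vector $\theta'$ points into $I$. In the coordinates $(s,\theta)$, class $C$ beats the other winners from $T^+$ in the direction $(\varepsilon\sigma',\theta')$. As $\varepsilon\to0$, this direction tends to a tangent pointing into $e$. By Step 3, class $A$ strictly beats every old winner $J\ne A,B$ along that tangent. So for small $\varepsilon$, class $C$ beats these too. ∎

### Adding Components

**Lemma 11** *Suppose that $z(U)$ is convex and that some $\phi\in E$ is smooth on $U$ with positive definite Hessian in the coordinate $z$. Let scores $f_F$ and an orientation-preserving $h$ satisfy (i) and (iii) on $R$ for some map, which may consist of $Z$ alone. Let $A$ be a country such that $R'=h(A)\cap R$ has nonempty interior and lies in $\overline U$. Add a component $G$ to the border graph, where $G$ has a face whose complement $\Delta$ lies in the interior of $A$. The trimmed country keeps the name $A$. Then (i) and (iii) can be achieved for the new map, again with $h$ orientation-preserving.*

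*Proof.* Choose a point of $U\cap\operatorname{int}R'$ that is not a pole, and let $\ell$ be the affine function of $z$ tangent to $\phi$ there. For small $\tau>0$, the subset of $U$ where $\ell+\tau-\phi\ge0$ is a small disk with positively curved boundary. For small $\eta>0$, the function
$$\psi_0=\ell+\tau-\phi-\eta\Lambda$$
therefore meets the hypothesis of Lemma 10 on $R'$. The last term makes it strictly negative at any poles and at points of $\partial U$.

Apply Lemma 10 to $G$ on $R'$, with the face outside $\Delta$ in the role of $Z$. We obtain scores $g_F$ and a homeomorphism $h'$. Give each country $F$ in $\Delta$ the score $f_A+\delta g_F$.

On $R'$, class $A$ wins among the old classes, so the new classes take exactly the regions $h'(F)$. Each of their functions $g_F$ is negative on $\partial R'$, and hence on an open neighborhood $V$ of $\partial R'$. On the compact set $R\setminus(V\cup\operatorname{int}R')$, class $A$ does not win. For small $\delta>0$, no new class wins there either.

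By the disk theorem, we can modify $h$ inside $A$ so that it agrees with $h'$ on $\Delta$. This gives (i). Property (iii) is inherited from the old drawing and from Lemma 10. ∎

We use this lemma in the following order. Given a map and a country $Z$, each component $G$ has one face containing the interior of $Z$. Let $\Delta_G$ be the complement of that face. These closed disks are pairwise nested or disjoint. We add the components one at a time, always adding a disk before any disk inside it. At the moment $G$ is added, $\Delta_G$ lies in the interior of a single current country.

### Proofs of Theorems 4, 5 and 6

The negative statements follow from Theorem 2. By Lemma 1(a), it is enough to find unrestricted labels for the positive ones.

Identify the plane with $\mathbb C$, put $\omega=e^{2\pi i/3}$, and substitute
$$x=m(\zeta)=\frac{1-\zeta}{1+\zeta}.$$
The points $\zeta=\infty,1,\omega,\omega^2,0$ correspond to the prototypes $x=-1,0,-i\sqrt3,i\sqrt3,1$. Moreover,
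$$\frac{|x+1|}{|x-m(p)|}=\frac{|1+p|}{|\zeta-p|}.$$
After multiplication by the common factor $|x+1|$, the scores available from the first four prototypes and from all five form the spaces
$$E_4=\operatorname{span}\Big\{1,\ \frac1{|\zeta-1|},\ \frac1{|\zeta-\omega|},\ \frac1{|\zeta-\omega^2|}\Big\},\qquad E_5=E_4+\mathbb R\,\frac1{|\zeta|}.$$
In each case the poles are the prototypes, and $\Lambda$ is the sum of the listed generators.

For $|p|=1$ we have
$$\frac1{|\zeta-p|}=1+\langle\zeta,p\rangle+\tfrac12\big(3\langle\zeta,p\rangle^2-|\zeta|^2\big)+O(|\zeta|^3).$$
Summing over the cube roots of unity gives
$$z:=\frac23\sum_{j=0}^2\frac{\omega^j}{|\zeta-\omega^j|}=\zeta+O(|\zeta|^2),\qquad \phi:=\sum_{j=0}^2\frac1{|\zeta-\omega^j|}-3=\tfrac34|\zeta|^2+O(|\zeta|^3).$$
The functions $\operatorname{Re}z$, $\operatorname{Im}z$ and $\phi$ belong to $E_4$ and are smooth near $\zeta=0$. Fix a small neighborhood $U$ of $\zeta=0$ that $z$ maps diffeomorphically onto a round disk, and on which $\phi$ has positive definite Hessian in $z$.

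*Theorem 4.* Let $\Omega\subset U$ be a closed round disk around $x=1$. Take $E=E_4$ and $R=\Omega$. Start with the outer country alone, with score $0$, and add all components by Lemma 11.

*Theorem 5.* Choose a country $Z$ that is a disk. One exists: start from any country, take a minimal disk $\Delta_G$, and pick a face of $G$ inside it.

Take $E=E_5$ and $R=\mathbb S^2$. For small $r$, the disk $|\zeta|\le r$ lies in $U$. Its boundary has nonzero curvature in $z$, because $z(r\zeta)/r$ tends to the identity in $C^2$ on the unit disk as $r\to0$. The function $(r/|\zeta|-1)/\Lambda$ is positive for $|\zeta|<r$, including at $\zeta=0$, and is nonpositive elsewhere. Hence for small $\eta>0$, the function
$$\psi_0=\frac r{|\zeta|}-1-\eta\Lambda$$
meets the hypothesis of Lemma 10 on the whole sphere.

Use that lemma to draw the component containing $\partial Z$. All countries except $Z$ then lie in $U$. Since $Z$ is a disk, the remaining components lie inside these other countries, and Lemma 11 adds them.

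*Theorem 6.* Take $z=x$, $U=\mathbb R^2$, $\phi=|x|^2$, $E=\operatorname{span}\{1,x_1,x_2,\phi\}$ and $\Lambda=1+\phi$, with a single pole at $\infty$. Start with one country on $R=\mathbb S^2$ and add all components by Lemma 11. Then subtract the same large multiple of $|x|^2$ from every score. Each score now has the form $-\kappa_F|x-m_F|^2+c_F$ with $\kappa_F>0$. Its exponential is a positive multiple of an isotropic Gaussian density, and normalizing these multiples gives the priors. ∎

### Proof of Proposition 7

(a) The sets $\{x\notin\{X_1,\dots,X_M\}:f_A(x)>f_B(x)\}$ form a semialgebraic family, parametrized by positions and labels. Such a family contains only finitely many homeomorphism types (Hardt 1980). For $d\ge3$, let $A$ be a smooth regular neighborhood of a wedge of $n$ circles. Both $A$ and its complement are connected. The interior of $A$ has a free fundamental group of rank $n$, even after finitely many points are removed. So only finitely many $n$ can occur. For $d=2$, let $A$ be a union of $n$ disjoint disks and count components.

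(b) Away from the $\binom M2$ perpendicular bisectors, the set of $k$ nearest prototypes is locally constant. For $k=1$, so are the winners. For $k=2$, with nearest pair $X_i,X_j$, the scores multiplied by $|x-X_i|$ are affine functions of $|x-X_i|/|x-X_j|$. A given class is thus the only winner on an interval of this ratio. The boundary of its country therefore lies in the bisectors, at most $2\binom M2$ further circles or lines, and the prototypes. These cut the plane into a bounded number of regions, and each island bordering the country contains one of them. ∎

### Proof of Proposition 8

There are at most three winners at any point, so (iii) says that their gradients are affinely independent at border points. The borders avoid the prototypes and $\infty$. Join the original positions and labels to the perturbed ones by a straight path, with normalized scores $f^t_F$ for $t\in[0,1]$.

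If the perturbation is small, compactness gives a finite open cover $\{V_j\}$ of the sphere and sets of classes $W_j$ with two properties for all $t$. First, $W_j$ contains every winner on $V_j$. Second, if $|W_j|\ge2$, the scores of its classes are smooth on $V_j$ and have affinely independent gradients. We can then choose a smooth time-dependent vector field $v_j$ on $V_j$ with
$$(\partial_t+v_j)(f^t_F-f^t_{F'})=0\qquad\text{for }F,F'\in W_j,$$
taking $v_j=0$ if $|W_j|=1$.

Combine these fields with a partition of unity. Near any $(x,t)$, only indices with $x\in V_j$ contribute, and each such $W_j$ contains all winners at $(x,t)$. Along the flow these winners therefore stay tied, while the other classes stay behind for a short time by continuity. The set of winners is locally constant, and hence constant, along each flow line. The time-one map carries the original landscape to the perturbed one. ∎

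### Proof of Theorem 9

Theorem 2 gives the lower bound, and Theorem 5 gives the upper bound for $n\ge5$. Let $n\le4$. The countries and border curves are the vertices and edges of a tree with $n\ge2$ leaves. Adding curves one at a time and using the disk theorem shows that this tree determines the map up to homeomorphism.

We realize the tree by disjoint Apollonius circles $|x-X_i|=t|x-X_j|$. If the tree consists of $n$ paths leaving one vertex, put the required number of tiny nested circles around each of $n$ prototypes. Otherwise $n=4$, and the tree has two vertices of degree three joined by a path. Place prototypes at $(\pm1,0)$ and $(\pm2,0)$, and treat the four outer paths as before. For the middle path, use circles of the pair $(\pm1,0)$ with $t$ close to $1$. These separate the two prototypes on the left from the two on the right.

For each circle $\gamma$, the available score
$$g_\gamma=\frac t{|x-X_i|}-\frac1{|x-X_j|}$$
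is positive on one side of $\gamma$ and negative on the other. Let $\sigma_{\gamma,F}$ be its sign inside country $F$, and put $f_F=\sum_\gamma\sigma_{\gamma,F}\,g_\gamma$. Inside $F$ this equals $\sum_\gamma|g_\gamma|$. Every other class has at least one sign reversed, so its score is strictly smaller there. ∎
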